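# Stability Analysis of Decentralized SGD: A Short Proof by Reduction to the Complete Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) trains a model over a network of agents without a central server. For convex and smooth losses, Zeng and Lei (2025) bounded its on-average model stability by the gradients along the trajectory, with no Lipschitzness assumption. In this paper, we give a short and self-contained proof of their theorem. We write one step on an arbitrary graph as a convex combination of a nonexpansive linear map and a longer step on the complete graph. Convexity of the squared norm then shows that the step is nonexpansive in a weighted norm, and the analysis ends as it does for SGD on one machine. The estimate of the neighboring consensus error, on which the original proof rests, is not needed. We recover the full bound with explicit constants under a weaker condition on the step sizes.

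## 1. Introduction

In many learning tasks the data are held by several agents who communicate only with their neighbors. D-SGD is a basic method for this setting: in each round, every agent averages the models of its neighbors and takes a stochastic gradient step on its own data (Lian et al., 2017). Its generalization can be studied by asking how far the output moves when one training example is replaced.

For SGD on one machine this question has a simple answer (Hardt et al., 2016). A gradient step on a convex and smooth loss is nonexpansive, so two runs move apart only when they draw the replaced example. For D-SGD the output is the average of the local models, while the gradients are evaluated at the local models themselves. Two averages can therefore move apart even when the runs draw the same examples.

The main theorem of Zeng and Lei (2025, Theorem 4.1) overcomes this difficulty without assuming bounded gradients. Its proof bounds a *neighboring consensus error* by the past gradient differences, and cancels these against co-coercivity terms collected over the whole run. We show that the simple argument for SGD can be used instead, once distance is measured in a suitable norm. Our contributions are the following.

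- We prove a deterministic inequality for a single step of D-SGD (Lemma 4.3). It shows that the step is nonexpansive in a weighted norm and quantifies the effect of the replaced example.
- We deduce the theorem of Zeng and Lei (2025) from this inequality through one scalar recursion. The only condition we need on the magnitude of the step sizes is $L\eta_t\le 1-\sqrt\lambda$, which their condition implies.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and compares the two proofs. Section 5 concludes, and Appendix A contains all the proofs.

## 2. Related Work

### 2.1. Algorithmic Stability

Bousquet and Elisseeff (2002) derived generalization bounds from uniform stability, and Hardt et al. (2016) established this property for SGD. Lei and Ying (2020) introduced on-average model stability, which allows the Lipschitz constant to be replaced by gradients at the training examples. We follow the scheme of the last two papers, in which a nonexpansive step is subject to a rare perturbation.

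### 2.2. Decentralized SGD

Richards and Rebeschini (2020) studied the stability of a variant in which averaging follows the gradient step. For the update considered here and its full-gradient version, bounds depending on the graph were obtained by Sun et al. (2021), Zhu et al. (2022) and Taheri and Thrampoulidis (2023), and sharpened by Zeng and Lei (2025). Later work treats Markov sampling (Wang et al., 2026a), high-probability bounds (Wang et al., 2026b) and Push-Sum methods (Liang et al., 2026). We know of no earlier proof of the theorem of Zeng and Lei (2025) other than their own.

The argument closest to ours is that of Le Bars et al. (2024). They use the diagonal entry $W_{kk}$ of the mixing matrix to recognize a gradient step of length $\eta_t/W_{kk}$ inside the update. This avoids consensus errors and gives a first-moment bound. However, it requires $L\eta_t\le2\min_kW_{kk}$, which excludes matrices with a zero diagonal entry. We split off a multiple of the exact averaging matrix instead of the diagonal. That decomposition comes from the theory of expander graphs (Rozenman and Vadhan, 2005).

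Other ingredients also have precedents. Larsson and Michelusi (2025) analyze decentralized gradient descent as a Euclidean contraction for symmetric mixing matrices and strongly convex objectives. Potentials that add a small multiple of the disagreement to the error of the average are common in convergence analysis; see, e.g., Alghunaim et al. (2026). Averaging nonexpansive maps built from reflections is a classical device in operator splitting (Lions and Mercier, 1979).

## 3. Problem Setup

There are $m$ agents, and agent $k$ holds the examples $z_{1,k},\dots,z_{n,k}$. All examples are drawn independently from a distribution $\mathbb P$, and $S$ denotes the whole collection. The loss of a model $\theta\in\mathbb R^d$ on an example $z$ is $\ell(\theta;z)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_2$ is the Euclidean norm of a vector or the operator norm of a matrix.

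### 3.1. Decentralized SGD

Fix step sizes $\eta_0\ge\dots\ge\eta_{T-1}>0$ and a common starting point $\theta_k^{(0)}=\theta^{(0)}$. In round $t$, agent $k$ draws $I_k^t$ uniformly from $[n]$, independently of the data and of all other draws, and sets

$$
\theta_k^{(t+1)}=\sum_{l=1}^mW_{kl}\theta_l^{(t)}-\eta_t\nabla\ell(\theta_k^{(t)};z_{I_k^t,k}).\tag{3.1}
$$

The output is $A(S)=\frac1m\sum_{k=1}^m\theta_k^{(T)}$. Let $P=\frac1m\mathbf 1\mathbf 1^\top$ be the mixing matrix of the complete graph.

**Assumption 3.1** (Mixing matrix). The matrix $W$ is doubly stochastic, and $\|W-P\|_2^2\le\lambda$ for some $\lambda\in[0,1)$.

Throughout, $\rho=\sqrt\lambda$, and $\gamma=1-\rho$ is the spectral gap.

*Remark* 3.2. Zeng and Lei (2025) define $\lambda=\max\{\lambda_2^2(W),\lambda_m^2(W)\}$ through the ordered eigenvalues, and describe $1-\sqrt\lambda$ as a gap between singular values. The two descriptions agree for symmetric $W$. Their proof uses $\lambda$ through the inequality $\|W-P\|_2^2\le\lambda$ (their Eq. (B.5)), which we take as the assumption. Symmetry is not required. For a non-normal $W$, both proofs need $\lambda$ to be read in terms of singular values.

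### 3.2. On-Average Model Stability

Let $\tilde S=(\tilde z_{i,k})$ be an independent copy of $S$. Let $S^{(ij)}$ be $S$ with $z_{i,j}$ replaced by $\tilde z_{i,j}$. We denote by $\theta_k^{(t,ij)}$ the iterates of D-SGD on $S^{(ij)}$, run with the same indices $I_k^t$.

**Definition 3.3** (Lei and Ying, 2020; Zeng and Lei, 2025). An algorithm $A$ is on-average $\epsilon$-model stable if

$$
\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\mathbb E\big[\|A(S)-A(S^{(ij)})\|_2^2\big]\le\epsilon^2 .
$$

The bounds below are expressed through

$$
\sigma_{t,ij}=\Big(\mathbb E\big[\|\nabla\ell(\theta_j^{(t)};z_{i,j})\|_2^2\big]\Big)^{1/2}.
$$

## 4. Convex and Smooth Problems

### 4.1. Stability Analysis

We begin with the stability bound for a single replaced example. It is proved in Section A.2, together with its corollary.

**Theorem 4.1** (Stability bound). *Let Assumption 3.1 hold, and let $\ell(\cdot;z)$ be convex and $L$-smooth for every $z$. If the step sizes are non-increasing and $L\eta_t\le\gamma$, then for all $i\in[n]$ and $j\in[m]$,*

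$$
\mathbb E\big[\|A(S)-A(S^{(ij)})\|_2^2\big]\le\frac8{mn}\sum_{t=0}^{T-1}\Big(\frac{L\eta_t}{\gamma^2}+\frac1m\Big)\eta_t^2\sigma_{t,ij}^2+\frac{16}{m^2n^2}\Big(\sum_{t=0}^{T-1}\eta_t\sigma_{t,ij}\Big)^2.\tag{4.1}
$$

Averaging over $i$ and $j$ gives the main theorem of Zeng and Lei (2025), here with explicit constants.

**Corollary 4.2** (Zeng and Lei, 2025, Theorem 4.1). *Let Assumption 3.1 hold, and let $\ell(\cdot;z)$ be convex and $L$-smooth for every $z$. If the step sizes are non-increasing and*

$$
\Big(\frac{2(1+\lambda)L\eta_t}{(1-\lambda)^2}+2\Big)\eta_t\le\frac1L,\tag{4.2}
$$

*then*

$$
\begin{aligned}
\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\mathbb E\big[\|A(S)-A(S^{(ij)})\|_2^2\big]
&\le\frac{32}{m^2n^2}\sum_{i=1}^n\sum_{j=1}^m\sum_{t=0}^{T-1}\Big(\frac{L\eta_t}{(1-\lambda)^2}+\frac1m\Big)\eta_t^2\sigma_{t,ij}^2\\
&\quad+\frac{16}{m^3n^3}\sum_{i=1}^n\sum_{j=1}^m\Big(\sum_{t=0}^{T-1}\eta_t\sigma_{t,ij}\Big)^2 .
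\end{aligned}
$$

### 4.2. One-Step Analysis

For $X,Y\in\mathbb R^{m\times d}$ with rows $x_k,y_k$, put $\langle X,Y\rangle=\frac1m\sum_k\langle x_k,y_k\rangle$ and $\|X\|^2=\langle X,X\rangle$. Then $X\mapsto PX$ is an orthogonal projection, and $\|PX\|$ is the Euclidean norm of the average row. For $c\in[0,1]$, define

$$
|X|_c^2=(1-c)\|PX\|^2+c\|X\|^2 .
$$

Since $\|PX\|\le\|X\|$, the quantity $|X|_c$ is nondecreasing in $c$, and $|X|_c\ge|X|_0=\|PX\|$. It is a norm for $c>0$.

In the next lemma, $X$ stands for the difference between two runs. The matrix $H$ holds the gradient differences on shared examples, and $D$ holds the gradient difference on the replaced example. The proof is in Section A.1.

**Lemma 4.3** (One step). *Let Assumption 3.1 hold, let $0<L\eta\le\gamma$, and put $c=L\eta/\gamma$. Suppose that $X,H,D\in\mathbb R^{m\times d}$ satisfy*

$$
\big\|X-\tfrac2LH\big\|\le\|X\|\qquad\text{and}\qquad\langle H,D\rangle=0.\tag{4.3}
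$$

*Then $X^+=WX-\eta H-\eta D$ satisfies*

$$
|X^+|_c^2\le\big(|X|_c+\eta\|PD\|\big)^2+\frac{L\eta^3}{\gamma^2}\|D\|^2.\tag{4.4}
$$

*Remark* 4.4 (Novelty). The lemma rests on the identity

$$
WX-\eta H=(W-\gamma P)X+\gamma\Big(PX-\frac\eta\gamma H\Big).
$$

The matrix $W-\gamma P$ has norm at most $1-\gamma$. The last bracket is a step of length $\eta/\gamma$ on the complete graph. It is a convex combination of $PX$, with weight $1-c$, and two matrices of norm at most $\|X\|$. This dictates the definition of $|\cdot|_c$. For $D=0$, Eq. (4.4) says that D-SGD is nonexpansive in this norm. For $D\neq0$, only the average $PD$ multiplies $|X|_c$, which yields the factor $1/m^2$ in the last term of Eq. (4.1).

*Remark* 4.5 (Comparison). Zeng and Lei (2025) follow the distance between the two averaged models. They decompose an inner product to expose the neighboring consensus error, and bound this error by unrolling its recursion and exchanging sums over time (their Lemma B.3). They then cancel the accumulated gradient differences against co-coercivity terms, using three auxiliary parameters (their Theorem B.4).

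None of these steps occurs here. We never estimate the consensus error or the size of $H$, and the gradients on shared examples enter only through Eq. (4.3). We keep their closing argument, which uses the symmetry between $z_{i,j}$ and $\tilde z_{i,j}$ and a maximum over time. The constants in Eq. (4.1) are no larger than those in their proof. The range of step sizes is wider by at most a constant factor: for $\lambda=0$ it is $L\eta_t\le1$, while Eq. (4.2) reads $L\eta_t\le(\sqrt3-1)/2$.

*Remark* 4.6 (Step size). The range $L\eta\le\gamma$ in Lemma 4.3 cannot be enlarged. Take $m=2$, $d=1$, $\ell(\theta;z)=\frac L2(\theta-z)^2$ and $W=P-\rho(I-P)$. A step on shared examples multiplies the difference $X=(1,-1)^\top$ by $-(\rho+L\eta)$. If $L\eta>\gamma$, this increases every norm of $X$.

## 5. Conclusions

We have reproved the stability theorem of Zeng and Lei (2025) by reducing each step of D-SGD to a step on the complete graph. In the resulting norm, two runs move apart only when they draw the replaced example, as they do for SGD. We have not revisited their optimization bounds or their results for nonsmooth losses. It would be interesting to know whether the same reduction applies to methods with additional state, such as gradient tracking.

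## References

Alghunaim, S. A., Cai, H., and Sayed, A. H. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

Baillon, J.-B. and Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26, 1977.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Larsson, E. G. and Michelusi, N. Unified analysis of decentralized gradient descent: A contraction mapping framework. arXiv:2503.14353, 2025.

Le Bars, B., Bellet, A., Tommasi, M., Scaman, K., and Neglia, G. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

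Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W., and Liu, J. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

Liang, Y., Sun, Y., Cao, X., and Shen, L. Stability and generalization of Push-Sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.

Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Richards, D. and Rebeschini, P. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 21, 2020.

Rozenman, E. and Vadhan, S. Derandomized squaring of graphs. *RANDOM*, 2005.

Sun, T., Li, D., and Wang, B. Stability and generalization of decentralized stochastic gradient descent. *AAAI*, 2021.

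Taheri, H. and Thrampoulidis, C. On generalization of decentralized learning with separable data. *AISTATS*, 2023.

Wang, J., Wen, Z., Luo, P., Li, D., and Sun, T. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026a.

Wang, J., Luo, P., Wen, Z., Li, D., and Sun, T. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026b.

Zeng, S. and Lei, Y. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. *ICML*, PMLR 267:74098–74132, 2025.

Zhu, T., He, F., Zhang, L., Niu, Z., Song, M., and Tao, D. Topology-aware generalization of decentralized SGD. *ICML*, 2022.

## A. Proofs for Convex and Smooth Problems

The only property of the loss that we use is the following classical fact, which is equivalent to co-coercivity (Baillon and Haddad, 1977). We include its textbook proof (Nesterov, 2004, Theorem 2.1.5).

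**Lemma A.1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, and let $g=\nabla f(x)-\nabla f(y)$. Then $\|x-y-\frac2Lg\|_2\le\|x-y\|_2$.*

*Proof.* At the point $w=x-g/L$, convexity and smoothness give

$$
f(y)+\langle\nabla f(y),w-y\rangle\le f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\tfrac L2\|w-x\|_2^2 .
$$

Hence $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\|g\|_2^2/(2L)$. Adding the same inequality with $x$ and $y$ exchanged gives $\langle g,x-y\rangle\ge\|g\|_2^2/L$. This is the claim after expanding the square. $\square$

### A.1. Proofs on One-Step Analysis

*Proof of Lemma 4.3.* Put $N=|X|_c$, so that $\|PX\|\le N$. Since $c/L=\eta/\gamma$, the step on the complete graph is

$$
Y:=PX-\frac\eta\gamma H=(1-c)PX+\frac c2(2P-I)X+\frac c2\Big(X-\frac2LH\Big).
$$

The reflection $2P-I$ preserves the norm. Convexity of $\|\cdot\|^2$ and Eq. (4.3) therefore give

$$
\|Y\|^2\le(1-c)\|PX\|^2+c\|X\|^2=N^2.\tag{A.1}
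$$

We now pass to the given graph. Since $PW=WP=P$, the sum $(W-\gamma P)X=\rho PX+(W-P)(X-PX)$ is orthogonal. Its squared norm is thus at most $\rho^2\|PX\|^2+\rho^2\|X-PX\|^2=\rho^2\|X\|^2$. We also have

$$
X^+=(W-\gamma P)X+\gamma\Big(Y-\frac\eta\gamma D\Big),\qquad PX^+=\rho PX+\gamma PY-\eta PD .
$$

By the triangle inequality and $\|PY\|\le\|Y\|\le N$,

$$
\|X^+\|\le\rho\|X\|+\gamma\Big\|Y-\frac\eta\gamma D\Big\|,\qquad\|PX^+\|\le\big(\rho\|PX\|+\gamma N\big)+\eta\|PD\| .
$$

We square both inequalities, using $(\rho u+\gamma v)^2\le\rho u^2+\gamma v^2$, which holds because $\rho+\gamma=1$. In the first, we use Eq. (A.1) and note that $\langle H,D\rangle=0$ implies $|\langle Y,D\rangle|=|\langle PX,PD\rangle|\le N\|PD\|$. In the second, we use $\rho\|PX\|+\gamma N\le N$ for the cross term. This gives

$$
\begin{aligned}
\|X^+\|^2&\le\rho\|X\|^2+\gamma N^2+2\eta N\|PD\|+\frac{\eta^2}\gamma\|D\|^2,\\
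\|PX^+\|^2&\le\rho\|PX\|^2+\gamma N^2+2\eta N\|PD\|+\eta^2\|PD\|^2 .
\end{aligned}
$$

Adding these with weights $c$ and $1-c$, we obtain

$$
|X^+|_c^2\le N^2+2\eta N\|PD\|+(1-c)\eta^2\|PD\|^2+\frac{c\eta^2}\gamma\|D\|^2 .
$$

Eq. (4.4) follows from $1-c\le1$ and $c=L\eta/\gamma$. $\square$

### A.2. Proofs on Stability Analysis

*Proof of Theorem 4.1.* Fix $i,j$ and write $\sigma_t=\sigma_{t,ij}$. We may assume that $\sigma_0,\dots,\sigma_{T-1}$ are finite. Let $X_t$ be the matrix with rows $\theta_k^{(t)}-\theta_k^{(t,ij)}$, and put

$$
\xi_t=\mathbb I_{\{I_j^t=i\}},\qquad\delta_t=\nabla\ell(\theta_j^{(t)};z_{i,j})-\nabla\ell(\theta_j^{(t,ij)};\tilde z_{i,j}).
$$

Let $D_t$ have $j$-th row $\xi_t\delta_t$ and all other rows zero. Let $H_t$ have rows $\nabla\ell(\theta_k^{(t)};z_{I_k^t,k})-\nabla\ell(\theta_k^{(t,ij)};z_{I_k^t,k})$, except that its $j$-th row is zero when $\xi_t=1$. By Eq. (3.1) and these definitions,

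$$
X_{t+1}=WX_t-\eta_tH_t-\eta_tD_t,\qquad\|PD_t\|=\frac{\xi_t\|\delta_t\|_2}m,\qquad\|D_t\|^2=\frac{\xi_t\|\delta_t\|_2^2}m .
$$

The first condition in Eq. (4.3) holds row by row, by Lemma A.1 or trivially for a zero row. The second holds because no row is nonzero in both $H_t$ and $D_t$.

Put $c_t=L\eta_t/\gamma$ for $t<T$, put $c_T=0$, and let $N_t=|X_t|_{c_t}$. Then $N_0=0$ and $N_T=\|A(S)-A(S^{(ij)})\|_2$. Since $c_{t+1}\le c_t$, Lemma 4.3 gives

$$
N_{t+1}^2\le|X_{t+1}|_{c_t}^2\le N_t^2+\frac{2\eta_t}m\xi_tN_t\|\delta_t\|_2+\frac{\eta_t^2}m\Big(\frac{L\eta_t}{\gamma^2}+\frac1m\Big)\xi_t\|\delta_t\|_2^2.\tag{A.2}
$$

The pair $(N_t,\delta_t)$ depends only on the data and on the indices drawn before round $t$. Hence it is independent of $\xi_t$, which has mean $1/n$. The two gradients in $\delta_t$ have the same distribution, because $S$ and $S^{(ij)}$ do. Thus $\mathbb E[\|\delta_t\|_2^2]\le4\sigma_t^2$. Let $r_t=(\mathbb E[N_t^2])^{1/2}$. Taking expectations in Eq. (A.2) and applying the Cauchy–Schwarz inequality, we get

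$$
r_{t+1}^2\le r_t^2+b_tr_t+a_t,\qquad b_t=\frac{4\eta_t\sigma_t}{mn},\qquad a_t=\frac{4\eta_t^2\sigma_t^2}{mn}\Big(\frac{L\eta_t}{\gamma^2}+\frac1m\Big).
$$

In particular, $r=\max_{t\le T}r_t$ is finite. Put $a=\sum_{t<T}a_t$ and $b=\sum_{t<T}b_t$. Summing the recursion up to the time at which the maximum is attained gives

$$
r^2\le br+a\le\frac{r^2}2+\frac{b^2}2+a .
$$

Therefore $r_T^2\le r^2\le2a+b^2$, which is Eq. (4.1). $\square$

*Proof of Corollary 4.2.* We have

$$
\frac1{\gamma^2}=\frac{(1+\sqrt\lambda)^2}{(1-\lambda)^2}\le\frac{2(1+\lambda)}{(1-\lambda)^2}\le\frac4{(1-\lambda)^2}.
$$

By the first inequality, Eq. (4.2) implies $L^2\eta_t^2/\gamma^2\le1$, so Theorem 4.1 applies. It remains to substitute $1/\gamma^2\le4/(1-\lambda)^2$ into Eq. (4.1) and average over $i\in[n]$ and $j\in[m]$. $\square$
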